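# On Set Intersection Size Estimation Beyond Gaps: A Dichotomy for Smooth Predicates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In gapped set intersection size estimation, two integer sets $A$ and $B$ are sketched separately, and the number of pairs with $b=a+\delta$ is estimated for a gap $\delta\le N$ that arrives later. We ask which other predicates can replace the gap when the allowed error is $\epsilon\sqrt{|A||B|}$.

We classify all predicates $b\approx Nf(a/N,\delta/N)$, where $f$ is a fixed smooth function with nonvanishing first partial derivatives. If separate changes of the variables $a$, $b$ and $\delta$ turn the predicate into a gap, then $O(\epsilon^{-3}\log(N/\epsilon))$ bits suffice. Otherwise every sketch needs $\exp(\Omega(\sqrt{\log N\log(1/\epsilon)}))$ bits, for all $\epsilon$ between $N^{-1/4}$ and a constant depending on $f$.

We also treat every group $G$ of permutations of $\mathbb Z_p$, $p$ prime, that contains the gaps. For inverse-polylogarithmic $\epsilon\le c/\log^2p$, with $c$ a small constant, the optimal size is $\sqrt{\min(|G|/p,\,p)}$ up to polylogarithmic factors. The lower bounds hold for arbitrary sketches, which need not be linear, mergeable or unbiased.

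**Keywords:** Set Intersection Size Estimation; Sketches; Lower Bounds

## 1. INTRODUCTION

A query optimizer has to predict how many pairs $(a,b)\in A\times B$ satisfy a predicate, using summaries of $A$ and $B$ built in advance. Chen, Qin and Wang [3] introduced the version in which the predicate is $b-a=\delta$ and the gap $\delta\in[0,N]$ is known only at query time. They sketch $O(\sqrt N)$ shifted copies of each set, with the shifts forming a difference cover, and show that this many shifts are needed.

Their lower bound concerns one way of building sketches, and the gap is only one of many predicates with a query-time parameter. For example,

- *Percentage changes*: two prices match if the second exceeds the first by a given percentage.
- *Clock drift*: two event logs differ in both clock offset and clock rate, so timestamps match if $b\approx\lambda a+\delta$.
- *Re-keyed identifiers*: two tables hash their keys with different affine functions, so keys match if $b\equiv\lambda a+\delta\pmod p$.

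We study which predicates have small sketches when no restriction is placed on the sketch. The allowed error is $\epsilon\sqrt{|A||B|}$. At this error, the factor $\sqrt N$ can be removed for the gap itself by sampling Fourier coefficients. Percentage changes reduce to gaps by taking logarithms. Our main result is that, among smooth one-parameter predicates, such a change of variables is the only way to obtain polylogarithmic sketches.

Standard communication lower bounds do not help here. A party that holds $B$ and the query can answer from $O(\epsilon^{-2})$ random elements of $A$, so a proof must use the fact that both sets are compressed. We move continuously between two distributions of correlated sets and bound how fast the distribution of the two sketches changes. This speed is controlled by the overlap of two Fisher information matrices. We then decompose each matrix so that the overlap reduces to a mixing property of the predicate alone.

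**Contributions.** We prove the following results.

- **A dichotomy** (Theorems 1 and 4). Let $f$ be smooth with nonvanishing first partial derivatives. If $f$ is a gap after changes of variables, it has sketches of $O(\epsilon^{-3}\log(N/\epsilon))$ bits. Otherwise, for large $N$ and $N^{-1/4}\le\epsilon\le\epsilon_0(f)$, it needs $\exp(\frac1{100}\sqrt{\ln N\ln(1/\epsilon)})$ bits. One differential identity decides between the cases. In particular, clock drift has no polylogarithmic sketch at small constant error.
- **Nearly tight bounds in prime universes** (Theorem 6). Let $G$ be any permutation group on $\mathbb Z_p$ that contains the gaps, and let $D=\min(|G|/p,p)$. For $p^{-1/3}\le\epsilon\le10^{-3}/\lceil\log_2p\rceil^2$, the optimal size lies between $\Omega(\sqrt D/(\epsilon\log p))$ and $O(\sqrt D\,\epsilon^{-2}\log p)$. So at inverse-polylogarithmic error in this range, applying the difference cover of [3] to the factor $\lambda$ in $b\equiv\lambda a+\delta$ is nearly optimal among all sketches.
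- **A lower bound method** (Theorems 2 and 3) that turns mixing estimates for a family of predicates into space lower bounds for arbitrary sketches.

**Organization of the paper.** Section 2 discusses earlier work, and Section 3 gives definitions. Section 4 constructs the sketches for gap-like predicates. Section 5 develops the lower bound method, and Section 6 derives the two classifications from it. Section 7 concludes.

## 2. RELATED WORKS

**Set intersection size estimation.** Pagh, Stöckel and Woodruff [15] prove space lower bounds for intersections without a query-time parameter. The $\Omega(\sqrt N)$ bound of [3] counts shifted copies and does not apply to other sketches. Daliri et al. [6] estimate inner products by coordinated sampling with probabilities proportional to squared entries.

**Sketches under shifts.** Crouch and McGregor [5] and Golan et al. [10] give square-root-size sketches for approximating Hamming distance under cyclic shifts. Sampling frequencies by their energy appears in [5], and Uznański [17] uses it to approximate Hamming distances in a stream in less than square-root space. Our Lemma 1 combines this idea with the sampler of [6], and we claim no novelty for it.

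**Simultaneous messages.** The closest lower bound is due to Gavinsky [9]. He shows that about $\sqrt n$ bits are needed to compare two $n$-bit strings up to a cyclic shift and an XOR mask from a small-bias set. He first shows that the two messages must carry information about the same coordinates, and our Lemma 2 is a Gaussian, matrix-valued counterpart of that step. He then uses the masks to decouple the two messages. Our predicates offer no such masks, and many nonlinear statistics of the two sets remain correlated. Sections 5.2–5.4 deal with this difficulty. The trace bound on Fisher information in Lemma 2 is a case of a result of Barnes, Han and Özgür [1].

**Additive structure.** The test for being a gap after changes of variables is the vanishing of the Blaschke curvature of a web [2]. The same kind of exceptional form appears in the Elekes–Rónyai theorem [7], its discretized version [16], and Christ's trilinear smoothing inequalities [4]. We know of no earlier connection with sketch size. We also use a matrix chaos inequality of Haagerup–Pisier type [13], the wavelet orthogonality relation [12], and Gowers' idea that large representations force mixing [11]. We prove the forms we need.

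## 3. PRELIMINARIES

### 3.1 Problem Definition

A *query* on a universe $V$ is a function $w:V\times V\to[0,1]$. Its answer on finite sets $A,B\subseteq V$ is $w(A,B)=\sum_{a\in A,b\in B}w(a,b)$. A permutation $g$ of $V$ stands for the query that equals 1 if $b=g(a)$ and 0 otherwise. Throughout, $0<\epsilon\le1/2$.

**DEFINITION 1 (Sketch).** *An $\epsilon$-sketch for a family of queries consists of two encoders and a decoder that share a random seed. The encoders map $A$ and $B$ separately to $s_A\ge1$ and $s_B\ge1$ bits. For all $A$, $B$ and $w$, the decoder, given the two strings and $w$, returns $w(A,B)\pm\epsilon\sqrt{|A||B|}$ with probability at least $2/3$. The size is $s=\max(s_A,s_B)$.*

**DEFINITION 2 (Smooth predicate).** *A smooth predicate is a real $C^\infty$ function $f(u,v)$ on a neighborhood of $[0,1]^2$ whose partial derivatives $f_u,f_v$ do not vanish on $[0,1]^2$. At resolution $N$ it defines the following queries on $\mathbb Z$, for $\delta\in\{0,\dots,N\}$:*
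$$w_\delta(a,b)=\max\{0,\;1-|b-Nf(a/N,\delta/N)|\}\quad\text{if }0\le a\le N,$$
*and $w_\delta(a,b)=0$ otherwise. The predicate is* gap-like *if*
$$\beta(f(u,v))=\alpha(u)+\kappa(v)\quad\text{on }[0,1]^2$$
*for smooth functions $\alpha,\beta,\kappa$ with nonvanishing derivatives.*

The weights share a non-integer target between its two neighboring integers. For $f=u+v$ they give exactly the point gap queries of [3]. The following test is classical [2].

**PROPERTY 1.** *A smooth predicate is gap-like if and only if $\partial_u\partial_v\ln|f_v/f_u|=0$ on $[0,1]^2$.*

PROOF. The identity holds exactly when $f_v/f_u=\kappa'(v)/\alpha'(u)$ for some $\alpha,\kappa$ with nonvanishing derivatives. A gap-like predicate has this form by the chain rule. Conversely, use $(\alpha,\kappa)$ as coordinates. They range over a rectangle on which the two partial derivatives of $f$ agree. Hence $f$ is a smooth function of $\alpha+\kappa$ with nonvanishing derivative, and we take $\beta$ to be its inverse. □

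**EXAMPLE 1.** *The percentage predicate $f=(1+u)(1+v)$ is gap-like. The predicate $f=(1+v^2)u+v$ is not, since the mixed derivative equals 2 at the origin. Its queries are clock drift queries with $\lambda=1+\delta^2/N^2$.*

**Discussions.** In our hard instances, the sets and the answer have size at most $n$, and the proofs use only that the error is at most $\epsilon n$. The lower bounds therefore also hold for relative error $\epsilon$.

### 3.2 Gaussian Analysis

Vectors and tensors carry the Euclidean norm, and we call the indices of a tensor its *legs*. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Euclidean norm.

Let $z$ be a standard Gaussian vector and $\mathrm{He}_k(z)$ its $k$-th Hermite tensor. Put $F_k=\mathbf E[F(z)\otimes\mathrm{He}_k(z)]$. This equals $\mathbf E[\nabla^kF(z)]$ when $F$ is smooth with polynomially bounded derivatives. We use four standard facts. See [14] for the first three; the last follows from Jensen's inequality and the Gaussian moment generating function.

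- **(G1)** If $z,\tilde z$ are jointly Gaussian, each standard, with $\mathbf E[z\tilde z^T]=C$, then square-integrable $F,\tilde F$ satisfy $\mathbf E[F(z)\tilde F(\tilde z)]=\sum_k\frac1{k!}\langle F_k,C^{\otimes k}\tilde F_k\rangle$.
- **(G2)** A polynomial $F$ of degree at most $M$ satisfies $\mathbf E\|\nabla^jF\|^2\le M^j\,\mathbf E\|F\|^2$.
- **(G3)** For a unit tensor $\phi$ and $r\ge2$, the $L^r$ norm of $\langle\phi,\mathrm{He}_j(z)\rangle$ is at most $(jr)^{j/2}$.
- **(G4)** An event $E$ of probability $P$ satisfies $\|\mathbf E[z\mid E]\|^2\le2\ln(1/P)$.

### 3.3 Notations

Constants in statements about a smooth predicate may depend on $f$. Table 1 collects the main symbols.

**Table 1: Main Symbols**

| Symbol | Meaning |
|---|---|
| $n$, $q$ | bound on the set sizes in a hard instance; $q=\lceil\log_2n\rceil$ |
| $C(\theta)$, $\dot C$ | a path of cross-covariance matrices; its derivative |
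| $J$, $\tilde J$ | Fisher information matrices of the two encoders |
| $\mathcal B_k$, $\mathcal B_k^{\rm sym}$ | convex hulls of split tensors |
| $R$, $\eta$ | mixing parameters |

## 4. ESTIMATION METHODS FOR GAP-LIKE PREDICATES

### 4.1 A Baseline Method for Cyclic Gaps

**LEMMA 1.** *Vectors $x,y\in\mathbb R^{\mathbb Z_M}$ of norm at most 1 can be encoded separately, with a shared seed, in $O(\epsilon^{-2}\log(M/\epsilon))$ bits. For each $\delta$, the encodings give $\sum_ax_ay_{a+\delta}\pm\epsilon$ with probability at least $2/3$.*

PROOF. With the unitary Fourier transform, the sum equals $\sum_j\overline{\hat x_j}\hat y_je^{2\pi\mathrm ij\delta/M}$. Round the real and imaginary parts of all coefficients toward zero to multiples of $\epsilon/(8\sqrt M)$. This changes the sum by at most $\epsilon/2$ and does not increase the norms.

Let $k=\lceil100/\epsilon^2\rceil$, and let the seed hold independent uniform $h_j\in[0,1]$. The first encoder stores $(j,\hat x_j)$ if $h_j<k|\hat x_j|^2$, and the second does the same for $y$. Both store $j$ with probability $p_j=\min(1,k|\hat x_j|^2,k|\hat y_j|^2)$. The decoder adds the jointly stored terms, each divided by $p_j$. This is unbiased for the rounded sum, with variance at most
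$$\sum_j\max(|\hat x_j|^2,|\hat y_j|^2)/k\le2/k.$$
Its error exceeds $\epsilon/2$ with probability at most $0.08$. An encoder gives up if it has more than $10k$ entries, which has probability at most $0.1$. □

### 4.2 Estimation after a Change of Variables

**THEOREM 1.** *Every gap-like predicate has an $\epsilon$-sketch of size $O(\epsilon^{-3}\log(N/\epsilon))$.*

PROOF. Discard the elements of $B$ at distance at least 1 from $Nf([0,1]^2)$. Extend $\beta^{-1}$ linearly to a bi-Lipschitz function on $\mathbb R$, and put
$$Y(y)=\sum_{b\in B}\max\{0,1-|b-N\beta^{-1}(y/N)|\}.$$
Then $w_\delta(A,B)=\sum_{a\in A\cap[0,N]}Y(N\alpha(a/N)+N\kappa(\delta/N))$.

Round $N\alpha(a/N)$ and $N\kappa(\delta/N)$ to multiples of $h=c\epsilon$, for a small constant $c$. Each weight changes by $O(h)$. Each element lies in $O(1)$ affected pairs, because $|f_u|$ is bounded below. The total change is therefore at most $\frac\epsilon2\sqrt{|A||B|}$.

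The rounded sum is a shifted inner product of two vectors on a grid of $O(N/h)$ points. The first is the indicator of the rounded points and has squared norm at most $|A|$. The second is $(Y(jh))_j$ and has squared norm $O(|B|/h)$. Store the sizes of the retained sets, normalize, pad with zeros, and apply Lemma 1 with accuracy $\Theta(\epsilon\sqrt h)$. □

## 5. A LOWER BOUND METHOD FOR ARBITRARY SKETCHES

### 5.1 Correlated Random Sets

Fix $V_A,V_B\subseteq V$, each of size at most $n$, where $n\ge2$. Let $C$ be a $V_A\times V_B$ matrix with $\|C\|\le1/2$. Draw jointly Gaussian standard vectors $z,\tilde z$ with $\mathbf E[z\tilde z^T]=C$, and independent standard Gaussian noise vectors $\nu,\tilde\nu$. Set
$$A=\{a\in V_A:z_a+\nu_a>0\},\qquad B=\{b\in V_B:\tilde z_b+\tilde\nu_b>0\}.$$
Sheppard's formula gives
$$\mathbf{Pr}[a\in A,\ b\in B]=\tfrac14+\tfrac1{2\pi}\arcsin(C_{ab}/2).\tag{1}$$

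A *path* is a continuously differentiable family $C(\theta)$ of such matrices, with $\theta$ in a fixed interval $I$. We draw a path and a query $w$ together at random, independently of the seed.

The random path is *separating* if there are $\theta_0,\theta_1\in I$ and a threshold $\tau$, determined by this draw, with the following property. At $\theta_0$ we have $w(A,B)>\tau+\epsilon n$, and at $\theta_1$ we have $w(A,B)<\tau-\epsilon n$, each with overall probability at least $0.96$.

Now fix an $\epsilon$-sketch and its seed. Let $P_m(z)$ be the probability, given $z$, that the first encoder outputs $m$. We ignore outputs that never occur, so each $P_m$ is smooth and positive. Define
$$J(z)=\sum_m\frac{\nabla P_m(z)\nabla P_m(z)^T}{P_m(z)}.$$
Define $\tilde P_{\tilde m}$ and $\tilde J$ in the same way for the second encoder. These functions do not depend on the path. Their *overlap* is
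$$\mathsf{ov}(\theta)=\mathbf E_{z,\tilde z}\operatorname{tr}\big(J(z)\,\dot C\,\tilde J(\tilde z)\,\dot C^T\big).$$

**LEMMA 2.** *We have $\operatorname{tr}J\le2s_A$ and $\operatorname{tr}\tilde J\le2s_B$ everywhere. If the random path is separating, then some seed and some $\theta$ satisfy $\mathbf E[\mathsf{ov}(\theta)]\ge1/(4|I|^2)$, where the expectation is over the path.*

PROOF. We have $\nabla P_m/P_m=\mathbf E[\nu\mid m,z]$. By (G4), $\operatorname{tr}J\le2\sum_mP_m\ln(1/P_m)\le2s_A$. The same holds for $\tilde J$.

Given the path, the two outputs have joint distribution $\Gamma_\theta(m,\tilde m)=\mathbf E[P_m(z)\tilde P_{\tilde m}(\tilde z)]$. Differentiating (G1) term by term gives
$$\dot\Gamma_\theta(m,\tilde m)=\mathbf E[\nabla P_m(z)^T\dot C\,\nabla\tilde P_{\tilde m}(\tilde z)].$$
Cauchy–Schwarz with the weights $P_m\tilde P_{\tilde m}$, which sum to 1, yields $\|\dot\Gamma_\theta\|_1\le\sqrt{\mathsf{ov}(\theta)}$.

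The decoder exceeds $\tau$ with probability at least $2/3-0.04$ at $\theta_0$, and at most $1/3+0.04$ at $\theta_1$. Averaging over seeds and paths,
$$\tfrac12<\mathbf E\|\Gamma_{\theta_0}-\Gamma_{\theta_1}\|_1\le\int_I\sqrt{\mathbf E[\mathsf{ov}(\theta)]}\,d\theta.$$
The second claim follows. □

### 5.2 Split Tensors

By (G1),
$$\mathsf{ov}(\theta)=\sum_{k\ge0}\frac1{k!}\big\langle J_k,(\dot C\otimes\dot C\otimes C^{\otimes k})\tilde J_k\big\rangle.\tag{2}$$
The tensor $J_k$ has a row leg, a column leg and $k$ derivative legs. Our plan is to write it as a combination of products that separate the row leg from the column leg. Each copy of $\dot C$ in (2) can then be averaged on its own.

A *split tensor* is a product $\phi\otimes\psi$ with $\|\phi\|,\|\psi\|\le1$. Here $\phi$ carries the row leg and some subset $S$ of the derivative legs, and $\psi$ carries all other legs. Let $\mathcal B_k$ be the convex hull of the split tensors. Let $\mathcal B_k^{\rm sym}$ be the convex hull of those in which each factor is symmetric in all its legs. We use the same notation over $V_A$ and over $V_B$.

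**DEFINITION 3 (Mixing).** *A random path is $(R,\eta)$-mixing if $\|C\|\le R$ always, and*
$$\mathbf E\big\langle\phi,(\dot C\otimes C^{\otimes(i-1)})\psi\big\rangle^2\le\eta R^{2i}$$
*for every $\theta$, every $i\ge1$, and all fixed unit tensors $\phi,\psi$ with $i$ legs. It is* symmetrically *$(R,\eta)$-mixing if the last inequality is required only for symmetric $\phi,\psi$.*

**LEMMA 3.** *For an $(R,\eta)$-mixing path and fixed $T,\tilde T\in\mathcal B_k$,*
$$\mathbf E\big|\langle T,(\dot C\otimes\dot C\otimes C^{\otimes k})\tilde T\rangle\big|\le\eta R^{k+2}.$$
*The same holds for a symmetrically mixing path and $T,\tilde T\in\mathcal B_k^{\rm sym}$.*

PROOF. By convexity, we may take $T=\phi\otimes\psi$ and $\tilde T=\tilde\phi\otimes\tilde\psi$, with subsets $S$ and $\tilde S$. Put $i=|S\cap\tilde S|$ and $j=k-|S\cup\tilde S|$.

Contract $\phi$ with $\tilde\phi$ through $\dot C\otimes C^{\otimes i}$, along the row leg and the legs in $S\cap\tilde S$. The result $Y$ has one open leg for each element of $S\triangle\tilde S$. Its entries are $\langle\phi_x,(\dot C\otimes C^{\otimes i})\tilde\phi_y\rangle$, where $\phi_x,\tilde\phi_y$ are the slices obtained by fixing the open indices. Slices of symmetric tensors are symmetric. In either case, therefore,
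$$\mathbf E\|Y\|^2\le\eta R^{2i+2}\sum_{x,y}\|\phi_x\|^2\|\tilde\phi_y\|^2\le\eta R^{2i+2}.$$
Contracting $\psi$ with $\tilde\psi$ along their common legs similarly gives $Z$ with $\mathbf E\|Z\|^2\le\eta R^{2j+2}$.

The inner product in the lemma joins the $k-i-j$ open legs of $Y$ and $Z$ through copies of $C$ or $C^T$. Its absolute value is at most $R^{k-i-j}\|Y\|\|Z\|$. Cauchy–Schwarz finishes the proof. □

### 5.3 Basic Lower Bound

The first decomposition has symmetric factors, but it costs about $\sqrt{s_A}$ per leg.

**LEMMA 4.** *$J_k\in(180(k+1)^6s_A)^{1+k/2}\,\mathcal B_k^{\rm sym}$, and likewise for $\tilde J_k$ with $s_B$.*

PROOF. Fix $z$ and put $r_m=2+\ln(1/P_m)$. For $j\ge1$, we have $\nabla^jP_m=\mathbf E_\nu[\mathbf 1_{\text{output }m}\,\mathrm{He}_j(\nu)]$. Hölder's inequality and (G3) give
$$\|\nabla^jP_m\|\le P_m^{1-1/r_m}(jr_m)^{j/2}\le eP_m(jr_m)^{j/2}.$$

The chain rule writes $\nabla^j\sqrt{P_m}$ as a sum over the at most $j^j$ partitions of the legs. A partition with $l$ blocks contributes $P_m^{1/2-l}$ times a product of $l$ derivatives of $P_m$, with a coefficient of absolute value at most $l!\le j^j$. Hence
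$$\|\nabla^j\sqrt{P_m}\|^2\le P_m(e^2j^5r_m)^j.$$

If $P_m\ge4^{-s_A}$, then $r_m\le4s_A$. Otherwise $P_mr_m^j\le2^{-s_A}e^{1-r_m/2}r_m^j\le2^{-s_A}(2j)^j$. There are at most $2^{s_A}$ outputs, so $\sum_mP_mr_m^j\le(6js_A)^j$. It follows that
$$\sum_m\|\nabla^j\sqrt{P_m}\|^2\le(45j^6s_A)^j.$$

Since $J=4\sum_m\nabla\sqrt{P_m}\otimes\nabla\sqrt{P_m}$, the product rule gives
$$\nabla^kJ=4\sum_{S\subseteq[k]}\sum_m\nabla^{|S|+1}\sqrt{P_m}\otimes\nabla^{k-|S|+1}\sqrt{P_m}.$$
All factors are symmetric. By Cauchy–Schwarz, the norms of the terms add up to at most $4\cdot2^k(45(k+1)^6s_A)^{1+k/2}$. Averaging over $z$ proves the claim. □

**THEOREM 2.** *Suppose a separating random path is symmetrically $(R,\eta)$-mixing, with $R\le1/2$ and $\|\dot C\|\le1$. Then for every integer $d\ge0$, the size $s$ of any $\epsilon$-sketch satisfies*
$$\frac1{4|I|^2}\le\eta\,\big(180(d+1)^6s\big)^{d+2}+4s^2R^{d+1}.$$

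PROOF. Take the seed and $\theta$ from Lemma 2. Lemmas 3 and 4 bound the expected contribution of $k\le d$ in (2) by the first summand, since $\sum_kR^{k+2}/k!\le1$. Also,
$$\sum_k\|J_k\|^2/k!=\mathbf E\|J\|_F^2\le4s^2,$$
and likewise for $\tilde J$. By Cauchy–Schwarz, the terms with $k>d$ contribute at most the second summand. □

### 5.4 Improved Lower Bound

If we give up symmetry of the factors, the cost becomes linear in $s_A$ for every $k$.

**LEMMA 5.** *With $q=\lceil\log_2n\rceil$ and $0^0=1$, we have $J_k\in2\sqrt2\,s_A(4qk)^{k/2}\,\mathcal B_k$, and likewise for $\tilde J_k$ with $s_B$.*

PROOF. By convex duality, it suffices to bound $\langle J_k,Q\rangle$ for every tensor $Q$ whose inner product with each split tensor is at most 1. Contract the derivative legs of $Q$ with $\mathrm{He}_k(z)$. This gives a square matrix $X(z)$ of polynomials of degree at most $k$. Since $J$ is positive semidefinite,
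$$\langle J_k,Q\rangle=\mathbf E\langle J,X\rangle\le2s_A\,\mathbf E\|X\|.$$

Let $F,G$ be vectors of polynomials of degree at most $qk$. By the product rule, the assumption on $Q$, and (G2),
$$\mathbf E[F^TXG]=\big\langle Q,\mathbf E\nabla^k(F\otimes G)\big\rangle\le\sum_{S\subseteq[k]}\mathbf E\big[\|\nabla^{|S|}F\|\,\|\nabla^{k-|S|}G\|\big]\le(4qk)^{k/2}\|F\|_{L^2}\|G\|_{L^2}.$$
Taking $F=XG$ shows that $\|XG\|_{L^2}\le(4qk)^{k/2}\|G\|_{L^2}$ whenever $\deg G\le(q-1)k$. The same holds for $X^T$.

Let $W$ be a product of $q$ factors that alternate between $X$ and $X^T$, so that $\|W\|=\|X\|^q$. Applying the last bound $q$ times to each standard basis vector gives
$$\mathbf E\|X\|^{2q}\le\mathbf E\|W\|_F^2\le n(4qk)^{kq}.$$
As $n\le2^q$, we obtain $\mathbf E\|X\|\le\sqrt2(4qk)^{k/2}$. □

**THEOREM 3.** *Suppose a separating random path is $(R,\eta)$-mixing with $R\le1/(8eq)$. Then every $\epsilon$-sketch satisfies $s_As_B\ge1/(64|I|^2R^2\eta)$.*

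PROOF. Combine (2) with Lemmas 2, 3 and 5, and use $k^k/k!\le e^k$:
$$\frac1{4|I|^2}\le8s_As_B\,\eta R^2\sum_{k\ge0}(4eqR)^k\le16s_As_B\,\eta R^2.\qquad\square$$

## 6. APPLICATIONS

### 6.1 The Dichotomy for Smooth Predicates

**THEOREM 4.** *Let $f$ be a smooth predicate that is not gap-like. There is $\epsilon_0>0$ such that, for all sufficiently large $N$ and all $\epsilon\in[N^{-1/4},\epsilon_0]$, every $\epsilon$-sketch has size at least*
$$\exp\Big(\tfrac1{100}\sqrt{\ln N\,\ln(1/\epsilon)}\Big).$$

We first show that every such predicate locally resembles the second predicate of Example 1. We then build a path that slides the correlation away from the queried alignment, and show that it mixes.

#### 6.1.1 A Local Normal Form

**LEMMA 6.** *There are an interior point $(u_0,v_0)$, a constant $c\ne0$, and smooth local coordinates $\alpha,\kappa,\beta$ that vanish at $u_0$, $v_0$ and $f(u_0,v_0)$ respectively, such that*
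$$\beta(f(u,v))=(1+c\,\kappa(v)^2)\,\alpha(u)+\kappa(v)+O\big(\alpha(u)^4+\kappa(v)^4\big).$$

PROOF. Choose an interior point where the mixed derivative of Property 1 is nonzero, and let $f_0=f(u_0,v_0)$. Express $F=f-f_0$ in the coordinates $x=f(u,v_0)-f_0$ and $t=f(u_0,v)-f_0$. Then $F(x,0)=x$ and $F(0,t)=t$, so
$$F=x+t+c_1xt+c_2x^2t+c_3xt^2+O(x^4+t^4).$$

Apply the same change of coordinate $y\mapsto y+hy^j$ to $x$, to $t$ and to the value of $F$. This preserves the two identities and all terms of degree below $j$. It adds $h((x+t)^j-x^j-t^j)$ to the terms of degree $j$. Use $j=2$ to remove $xt$, and then $j=3$ to remove $x^2t$. What remains is $x+t+cxt^2+O(x^4+t^4)$.

Coordinate changes add only a function of $u$ and a function of $v$ to $\ln|f_v/f_u|$, so its mixed derivative stays nonzero. In the final coordinates, that derivative equals $2c$ at the origin. □

#### 6.1.2 The Path

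Put
$$U=N^{7/10},\qquad\lambda(t)=1+ct^2/N^2,\qquad\gamma_t(x)=\lambda(t)x+t.$$
For an integer $a$ with $a/N$ near $u_0$, let the *cell* $L_a$ be the image of $[a-\frac12,a+\frac12]$ under $y\mapsto N\alpha(y/N)$. Define $\tilde L_b$ in the same way from $\beta$. Cells have length $\Theta(1)$, and cells of the same kind have disjoint interiors. Let
$$V_A=\{a:L_a\subseteq[0,U]\},\qquad V_B=\{b:\tilde L_b\subseteq[-3U,3U]\}.$$
Both sets have size $\Theta(U)$, and we let $n$ be the larger size.

Let $\chi_a$ be the positive half sine wave supported on $L_a$, scaled to unit $L^2$ norm. Define $\tilde\chi_b$ likewise on $\tilde L_b$. Each family is orthonormal. Within each family, the derivatives have essentially disjoint supports and $L^2$ norms $O(1)$.

For an affine map $\gamma$ of slope $\ell>0$, let $\rho(\gamma)F=\ell^{-1/2}F\circ\gamma^{-1}$. This is a unitary representation on $L^2(\mathbb R)$. We also write $\rho(\gamma)$ for its action on all variables of $L^2(\mathbb R^i)$.

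Draw $t$ uniformly from $[0,U]$, and define
$$C_{ab}(\theta)=R\,\big\langle\rho(\gamma_t)\chi_a,\ \tilde\chi_b(\cdot+\theta)\big\rangle,\qquad\theta\in I=[-\theta_1,\theta_1].$$
Here $R=R_0\epsilon$, and $R_0,\theta_1$ are large constants. We have $\|C\|\le R$ and $\|\dot C\|=O(R)$. For small $\epsilon_0$, therefore, $R\le\min(1/2,\sqrt\epsilon)$ and $\|\dot C\|\le1$. The query is $w_\delta$, where $\delta$ is the integer nearest to $N\kappa^{-1}(t/N)$.

**LEMMA 7.** *For large $N$, this path is separating.*

PROOF. Let $\theta_0=N\kappa(\delta/N)-t$. It is $O(1)$, so it lies in $I$. For $a\in V_A$, put $x_a=N\alpha(a/N)$ and $y_a=N\beta(f(a/N,\delta/N))$. Lemma 6 gives
$$y_a=\gamma_t(x_a)+\theta_0+O(U^2/N^2+U^4/N^3).$$
The error is $o(1)$, and $x_a$ is within $o(1)$ of the midpoint of $L_a$. Thus $\gamma_t(L_a)+\theta_0$ is an interval of length $\Theta(1)$ centered at $y_a+o(1)$.

If $w_\delta(a,b)>0$, then $\tilde L_b$ lies within $O(1)$ of $y_a$. Hence $b\in V_B$, and $C_{ab}(\theta_1)=0$ once $\theta_1$ is large enough.

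Now let $b$ be an integer nearest to $Nf(a/N,\delta/N)$. Then $w_\delta(a,b)\ge1/2$ and $y_a\in\tilde L_b$. So $\gamma_t(L_a)+\theta_0$ and $\tilde L_b$ share an interval of length $\Omega(1)$. Both sine waves are $\Omega(1)$ on its middle third, which gives $C_{ab}(\theta_0)=\Omega(R)$.

All entries of $C$ are nonnegative. By (1), given $t$, the mean answer at $\theta_0$ exceeds the mean answer at $\theta_1$ by $\Omega(RU)$. For large $R_0$ this is at least $4\epsilon n$. Let $\tau$ be the midpoint of the two means.

Both $w_\delta$ and $C$ have $O(1)$ nonzero entries in each row and column. Given $t$, the answer is therefore a sum of $O(U)$ bounded terms, each correlated with $O(1)$ others, and its variance is $O(U)$. Since $\epsilon n=\Omega(N^{0.45})$ and $\sqrt U=N^{0.35}$, Chebyshev's inequality completes the proof. □

#### 6.1.3 Mixing

**LEMMA 8.** *The path is symmetrically $(R,O(N^{-1/40}))$-mixing.*

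PROOF. Let $\phi,\psi$ be symmetric unit tensors with $i$ legs. Define unit vectors in $L^2(\mathbb R^i)$ by
$$\Phi=\sum\phi_{a_1\dots a_i}\,\chi_{a_1}\otimes\dots\otimes\chi_{a_i},\qquad\Psi=\sum\psi_{b_1\dots b_i}\,\tilde\chi_{b_1}\otimes\dots\otimes\tilde\chi_{b_i}.$$
By symmetry,
$$\langle\phi,(\dot C\otimes C^{\otimes(i-1)})\psi\rangle=\tfrac1i\,\partial_\theta\langle\phi,C^{\otimes i}\psi\rangle=R^i\langle\rho(\gamma_t)\Phi,G\rangle,\tag{3}$$
where $G=\frac1i\sum_l(\partial_l\Psi)(\cdot+\theta\mathbf 1)$. We have $\|G\|=O(1)$. All constants in this proof are independent of $i$.

Use the unitary Fourier transform, and let $\omega=\xi_1+\dots+\xi_i$ be the total frequency. Then $|\hat G|=|\omega||\hat\Psi|/i$, so $\int|\hat G|^2/|\omega|\le\|G\|=O(1)$.

*Averaging over all affine maps.* Let $\mu$ be the density of $\omega$ under the measure $|\hat G|^2d\xi$. For fixed $\ell$, the function $h\mapsto\langle G,\rho(\ell x+h)G\rangle$ has the form $\int e^{-\mathrm ih\omega}g(\omega)\,d\omega$. Cauchy–Schwarz on each level set of $\omega$ gives $|g(\omega)|^2\le\mu(\omega)\,\ell\mu(\ell\omega)$. By Plancherel's theorem,
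$$\int_0^\infty\!\!\int_{\mathbb R}\langle G,\rho(\ell x+h)G\rangle^2\,dh\,\frac{d\ell}\ell\le2\pi\|G\|^2\int\frac{\mu(\omega)}{|\omega|}\,d\omega=O(1).\tag{4}$$

*Averaging over the curve.* Let $G_t=\rho(\gamma_t)^{-1}G$, and let $t'$ be an independent copy of $t$. Then
$$\mathbf E\langle\Phi,G_t\rangle^2=\big\langle\Phi\otimes\Phi,\mathbf E[G_t\otimes G_t]\big\rangle\le\Big(\mathbf E\big\langle G,\rho(\gamma_t\gamma_{t'}^{-1})G\big\rangle^2\Big)^{1/2}.\tag{5}$$
The map $\gamma_t\gamma_{t'}^{-1}$ has slope $\ell=\lambda(t)/\lambda(t')$ and offset $h=t-\ell t'$. A direct computation gives
$$\left|\det\frac{\partial(\ln\ell,h)}{\partial(t,t')}\right|=\frac{2|c|\,|t-t'|}{N^2\lambda(t')}.$$
This is where $c\neq0$ is used.

If $t\ne t'$, then $(\ell,h)\ne(1,0)$. The equation $\lambda(h+\ell t')=\ell\lambda(t')$ is then a nontrivial polynomial equation of degree at most two in $t'$. So each $(\ell,h)$ comes from at most two such pairs.

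Pairs with $|t-t'|\le UN^{-1/20}$ contribute $O(N^{-1/20})$ to the last expectation in (5). By a change of variables and (4), the other pairs contribute
$$O\Big(\frac1{U^2}\cdot\frac{N^2}{UN^{-1/20}}\Big)=O(N^{-1/20}).$$
Thus (5) is $O(N^{-1/40})$, and (3) gives the lemma. □

PROOF OF THEOREM 4. Put $\Delta=\sqrt{\ln N\ln(1/\epsilon)}$ and $x=\sqrt{\ln N/\ln(1/\epsilon)}$, so that $x\ge2$. By Lemmas 7 and 8, Theorem 2 applies. Take $d=\lfloor x\rfloor$, so that $d+2\le2x$ and $R^{d+1}\le\epsilon^{x/2}=e^{-\Delta/2}$.

Suppose $s\le e^{\Delta/100}$. Then $s^{d+2}\le N^{1/50}$, while $(180(d+1)^6)^{d+2}=N^{o(1)}$. Theorem 2 gives
$$\frac1{4|I|^2}\le N^{-1/40+1/50+o(1)}+4e^{\Delta/50-\Delta/2}.$$
The left side is a positive constant. The right side tends to zero uniformly in $\epsilon$, a contradiction. □

**COROLLARY 1.** *For a smooth predicate, the following are equivalent.*

1. *It is gap-like.*
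2. *For every fixed $\epsilon$, it has $\epsilon$-sketches of size $(\log N)^{O(1)}$.*
3. *For some constant $k$, it has $\epsilon$-sketches of size $N^{o(1)}\epsilon^{-k}$, uniformly in $\epsilon$.*

PROOF. By Theorem 1, the first statement implies the others. If it fails, Theorem 4 refutes the second. It refutes the third at $\epsilon=N^{-y}$, for a constant $y\le1/4$ with $\sqrt y/100>ky$. □

### 6.2 Groups That Contain the Gaps

For permutation queries we cannot slide the correlation continuously. Instead we plant $q$ correlations and vary their strengths while keeping the low power sums of the strengths constant. This gives mixing for all tensors, so Theorem 3 applies.

For a representation $\sigma$ of a permutation group $H$ and a permutation $\lambda$ normalizing $H$, write $\sigma^\lambda(h)=\sigma(\lambda h\lambda^{-1})$.

**THEOREM 5.** *Let $H$ be a transitive permutation group on $n$ points, with $n$ sufficiently large. Let $\Lambda$ be a nonempty set of permutations normalizing $H$, and let $0<D\le n$. Suppose that all nontrivial irreducible complex representations $\sigma,\sigma'$ of $H$ satisfy*
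$$\mathbf{Pr}_{\lambda\in\Lambda}[\sigma^\lambda\cong\sigma']\le(\dim\sigma)/D.\tag{6}$$
*If $n^{-1/3}\le\epsilon\le10^{-3}/q^2$, then every $\epsilon$-sketch for the queries $\{h\lambda:h\in H,\lambda\in\Lambda\}$ satisfies $s_As_B=\Omega(D/(\epsilon\log n)^2)$.*

PROOF. Let $V_A=V_B$ be the whole universe. Draw $\lambda\in\Lambda$ and $h_0,\dots,h_{q-1}\in H$ uniformly and independently. The query is $g=h_0\lambda$. For $\theta\in[0,\pi]$, put
$$c_j(\theta)=20\epsilon\cos(\theta+2\pi j/q),\qquad C_{ab}(\theta)=\sum_{j:\ h_j\lambda(a)=b}c_j(\theta).$$
Let $R=40q\epsilon$, which is at most $1/(8eq)$. Both $\sum_j|c_j|$ and $\sum_j|\dot c_j|$ are at most $R/2$. The same bound therefore holds for $\|C\|$ and $\|\dot C\|$.

*Separation.* By transitivity, the expected number of $a$ with $h_j\lambda(a)=g(a)$ for some $j\ne0$ is less than $q$. For all other $a$, the entry $C_{a,g(a)}$ is $20\epsilon$ at $\theta=0$ and $-20\epsilon$ at $\theta=\pi$. By (1), the corresponding probabilities lie above and below $1/4$, respectively, by at least $1.5\epsilon$.

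Given the path, the answer has variance $O(qn)$, because $C$ has at most $q$ nonzero entries per row and column. Also $\sqrt{qn}=o(\epsilon n)$. By the Markov and Chebyshev inequalities, the path is separating with $\tau=n/4$.

*Mixing.* Let $\phi,\psi$ be unit tensors with $i$ legs, and put $F=\langle\phi,(\dot C\otimes C^{\otimes(i-1)})\psi\rangle$. If $i\ge q$, then $F^2\le R^{2i}4^{-q}\le R^{2i}/D$.

Suppose $i<q$, and let $\rho$ be the permutation representation. Then $F=\sum_{\mathbf j}c_{\mathbf j}F_{\mathbf j}$, where
$$c_{\mathbf j}=\dot c_{j_1}c_{j_2}\cdots c_{j_i},\qquad F_{\mathbf j}=\big\langle(\rho(h_{j_1})\otimes\dots\otimes\rho(h_{j_i}))\,\rho(\lambda)^{\otimes i}\phi,\ \psi\big\rangle.$$

For $1\le m<q$, the power sum $\sum_jc_j^m$ does not depend on $\theta$, because summing over $q$ equally spaced angles cancels all nonzero harmonics of order below $q$. Hence $\sum_j\dot c_jc_j^{m-1}=0$.

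Fix a partition of the legs. The sum of $c_{\mathbf j}$ over all $\mathbf j$ that are constant on its blocks is a product over the blocks, and the block of the first leg contributes zero. By inclusion–exclusion, the sum over each exact pattern of equalities in $\mathbf j$ is also zero. For fixed $\lambda$, the mean $\mathbf E_hF_{\mathbf j}$ depends only on this pattern. Therefore
$$F=\sum_{\mathbf j}c_{\mathbf j}\,(F_{\mathbf j}-\mathbf E_hF_{\mathbf j}).\tag{7}$$

For fixed $\mathbf j$, the map $(h_0,\dots,h_{q-1})\mapsto\bigotimes_l\rho(h_{j_l})$ is a representation of $H^q$. Let $\Pi_{\boldsymbol\sigma}$ be its isotypic projections. Conjugation by $\rho(\lambda)^{\otimes i}$ permutes them, so that $\|\Pi_{\boldsymbol\sigma}\rho(\lambda)^{\otimes i}\phi\|=\|\Pi_{\boldsymbol\sigma^\lambda}\phi\|$. Schur orthogonality gives
$$\mathbf E_h(F_{\mathbf j}-\mathbf E_hF_{\mathbf j})^2\le\sum_{\boldsymbol\sigma\ne1}\frac{\|\Pi_{\boldsymbol\sigma^\lambda}\phi\|^2\,\|\Pi_{\boldsymbol\sigma}\psi\|^2}{\dim\boldsymbol\sigma}.$$

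A nontrivial irreducible representation of $H^q$ is a tensor product with at least one nontrivial factor, so it inherits (6). Hence $\mathbf E_\lambda\|\Pi_{\boldsymbol\sigma^\lambda}\phi\|^2\le(\dim\boldsymbol\sigma)/D$, and the displayed sum has mean at most $1/D$.

By (7) and the triangle inequality in $L^2$, we get $\mathbf E[F^2]\le(R/2)^{2i}/D$. The path is thus $(R,1/D)$-mixing, and Theorem 3 gives $s_As_B\ge D/(64\pi^2R^2)$. □

**THEOREM 6.** *Let $p$ be a sufficiently large prime, and let $G$ be any group of permutations of $\mathbb Z_p$ that contains all maps $a\mapsto a+\delta$. Put $D=\min(|G|/p,\,p)$. For $p^{-1/3}\le\epsilon\le10^{-3}/\lceil\log_2p\rceil^2$, the minimum size of an $\epsilon$-sketch for $G$ is*
$$\Omega\Big(\frac{\sqrt D}{\epsilon\log p}\Big)\qquad\text{and}\qquad O\Big(\frac{\sqrt D\,\log p}{\epsilon^2}\Big).$$

PROOF. The gaps form a Sylow $p$-subgroup $T$ of $G$, since $p^2\nmid p!$.

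*Case 1: $T$ is normal.* Then $G$ consists of the maps $a\mapsto\lambda a+\delta$, with $\lambda$ in a subgroup $\Lambda\le\mathbb Z_p^*$ of order $D$. The conjugates of a nontrivial character of $T$ under $\Lambda$ are all distinct. So (6) holds for $H=T$, and Theorem 5 gives the lower bound.

For the upper bound, we use the difference cover of [3] in the exponent. Let $\zeta$ generate $\Lambda$, and let $m=\lceil\sqrt D\rceil$. Every $\lambda$ equals $\zeta^{mi-j}$ with $0\le i,j\le m$, and then
$$b=\lambda a+\delta\iff\zeta^jb=\zeta^{mi}a+\zeta^j\delta.$$
Store the set sizes, and apply Lemma 1 to the normalized indicators of all the sets $\zeta^{mi}A$ and $\zeta^jB$.

*Case 2: $T$ is not normal.* There are at least $p+1$ Sylow $p$-subgroups, so $|G|>p^2$ and $D=p$. Let $H$ be the group they generate.

A nontrivial normal subgroup of $H$ has orbits of equal size, so it is transitive. It therefore contains one Sylow $p$-subgroup, and hence all of them. Thus $H$ is simple, and its nontrivial irreducible representations are faithful.

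Feit and Thompson [8] proved that a finite group with a faithful complex representation of degree less than $(p-1)/2$ has a normal Sylow $p$-subgroup. So every nontrivial irreducible representation of $H$ has dimension at least $(p-1)/2$. Theorem 5, with $\Lambda=\{\mathrm{id}\}$ and $(p-1)/2$ in place of $D$, gives the lower bound.

For the upper bound, keep each element of $A$ independently with probability $\min(1,10/(\epsilon\sqrt{|A|}))$, and sample $B$ independently in the same way. Store the samples and the set sizes. The decoder counts the matching sampled pairs and divides by the two rates.

This estimate is unbiased, and it is exact if both rates are 1. Otherwise its variance is at most $\epsilon^2|A||B|/100$, because the answer is at most $\min(|A|,|B|)$. Each sample exceeds $100\sqrt p/\epsilon$ elements with probability at most $0.1$, in which case its encoder gives up. □

## 7. CONCLUSIONS

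Among smooth one-parameter predicates with nonvanishing first partial derivatives, those with polylogarithmic sketches at every fixed error are exactly the gaps, up to changes of variables. In a prime universe, at inverse-polylogarithmic error below $c/\log^2p$, enlarging the gaps to a group $G$ costs $\sqrt{\min(|G|/p,p)}$ up to polylogarithmic factors.

Two quantitative questions remain open. At constant error, Theorem 4 gives $2^{\Omega(\sqrt{\log N})}$, while independent sampling uses about $\sqrt N$ elements. A version of Lemma 5 with symmetric factors would give a polynomial lower bound at inverse-logarithmic error. We also do not know whether the lower bound of Theorem 6 remains polynomial at constant error.
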